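# Fluctuations of Kernel Ridge Regression Beyond the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inner-product kernels on the sphere, the training and test errors of kernel ridge regression (KRR) have known limits when the sample size $n$ is proportional to a power $d^K$ of the dimension. The best approximation error available in this regime is of order $d^{-1/2}$. We determine the true size and the law of the deviation. For every $K$, the two errors lie within $O(n^{-1/2})$ of their finite-dimensional deterministic equivalents, and they satisfy a joint central limit theorem with an explicit covariance. Their means agree with the equivalents up to $O(n^{-1+\epsilon})$. The labels are arbitrary, subject to a fourth moment condition, and the limit theorem includes interpolation. The covariance involves fourth moments of the target. As a consequence, Gaussian equivalence, which gives the right limits, fails for the fluctuations.

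## 1. Introduction

Given i.i.d. samples $(x_i,y_i)_{i\le n}$ and a kernel $\mathcal K$ with reproducing kernel Hilbert space $\mathcal H$, kernel ridge regression returns

$$\hat h=\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n\big(y_i-h(x_i)\big)^2+\lambda\|h\|_{\mathcal H}^2. \tag{1}$$

The *training error* $\mathcal E_{\rm train}$ is the minimum in (1) divided by $n$. The *test error* is $\mathcal E_{\rm test}=\mathbb E_x\big(g(x)-\hat h(x)\big)^2$, where $g(x)=\mathbb E[y\mid x]$. Both are functions of the training set.

For spherical data and inner-product kernels, KRR learns one polynomial degree at a time (Ghorbani et al., 2021). Hu and Lu (2022) studied the transitions $n\asymp d^K$. For a generalized linear teacher, their main theorem gives the limits in probability of both errors, confirming predictions of Bordelon et al. (2020) and Canatar et al. (2021). Misiakiewicz (2022) and Xiao et al. (2022) treated random targets.

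The strongest result we know for this model is that of Misiakiewicz and Saeed (2024). They allow general deterministic targets and approximate the prediction error with relative accuracy $\widetilde O\big(\sqrt{d^{K-1}/n}+\sqrt{n/d^{K+1}}\big)$. At a transition this is $\widetilde O(d^{-1/2})=\widetilde O(n^{-1/(2K)})$. Their simulations, like those of Xiao et al., show close agreement already in small dimension.

How far are the errors from these formulas, and how is the deviation distributed? We show that at every transition it has order exactly $n^{-1/2}$ and is asymptotically Gaussian, and we compute its covariance. To our knowledge the limit law is new, and so is the rate for every $K\ge2$.

Rates near $n^{-1/2}$ were known for features satisfying a Hanson–Wright inequality (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). The optimal local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026) also assume concentration of quadratic forms. Spherical harmonics violate the Hanson–Wright bound already in degree two. The sum of squares of the features $x(1)x(j)$, $2\le j\le d$, is about $d\,x(1)^2$, so it fluctuates at scale $d$ and not $\sqrt d$.

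Central limit theorems for the noise-averaged risk are available for linear least squares with $n\asymp d$ (Li, Xie and Wang, 2020; Li, Li and Wang, 2026). Pandit et al. (2024) and Rizzi et al. (2026) extend the first-order theory of KRR in another direction, to anisotropic inputs.

Our proof uses several existing ideas:

- the sample-by-sample martingale of Bai and Silverstein (2004);
- the posterior covariance recursion used by Sollich (1999);
- interpolation by resampling coordinates, as in Chatterjee (2008);
- differentiation of a perturbed training error, which Hu and Lu use with a different perturbation.

The gain in rate comes from rotation invariance. Averaged over the training set, the posterior variance is the same at every point. Its concentration can therefore be proved over the $n$ samples instead of the $d$ coordinates of the test point.

## 2. Main Results

### 2.1 Model

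The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The conditional law of $y$ given $x$ is arbitrary, and we write $z=(x,y)$. Let $\{Y_{ki}\}_{i\le N_k}$ be an orthonormal basis of the spherical harmonics of degree $k$. The kernel is

$$\mathcal K(x,x')=\sum_{k\ge0}\mu_kP_k(x,x'),\qquad P_k(x,x')=\frac1{N_k}\sum_{i=1}^{N_k}Y_{ki}(x)Y_{ki}(x'),\qquad \mu_k\ge0. \tag{2}$$

Let $g_k$ be the degree-$k$ component of $g$, and set

$$\alpha_k^2=\mathbb E\,g_k(x)^2,\qquad \sigma^2=\mathbb E\big(y-g(x)\big)^2,\qquad t_k=n\mu_k/N_k .$$

The kernel, the ridge $\lambda$ and the law of $y$ may all depend on $d$. With $\mathbf K=(\mathcal K(x_i,x_j))_{i,j\le n}$, define

$$\mathcal Q=\tfrac1n\,\mathbf y^\top(\lambda I+\mathbf K)^{-1}\mathbf y .$$

Then $\mathcal E_{\rm train}=\lambda\mathcal Q$. For $\lambda=0$ we take $\hat h$ to be the minimum-norm interpolant, and $\mathcal Q=\|\hat h\|_{\mathcal H}^2/n$. Under the assumptions below, the inverse exists with probability tending to one.

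### 2.2 Technical Assumptions

Fix an integer $K\ge1$ and a constant $A\ge1$.

- **(A.1)** $n,d\to\infty$ and $n\le Ad^K$.
- **(A.2)** $\lambda\ge0$, $\ \lambda+\sum_{k\ge0}\mu_k\le A$, and $\lambda+\sum_{k>K}\mu_k\ge1/A$.
- **(A.3)** $\mu_k\ge1/A$ for $0\le k<K$.
- **(A.4)** The variables $y^4$ are uniformly integrable as $d\to\infty$.

**Remark 1.** The setting of Hu and Lu satisfies these conditions. We need neither smoothness of the kernel nor a teacher model. Heteroscedastic noise and binary labels are allowed.

**Remark 2.** The limiting covariance contains fourth moments of the label, so no lower moment could replace (A.4). Assumption (A.3) enters the proof of Theorem 1 only through the estimate of the means.

### 2.3 Main Results and Insights

Let $R>0$ solve

$$\lambda R+\sum_k\frac{\mu_kR}{1+Rt_k}=1,\qquad\text{and put}\qquad S_k=\frac{Rt_k}{1+Rt_k},\quad \gamma=\frac1n\sum_kN_kS_k^2 . \tag{3}$$

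The deterministic equivalents, as in Canatar et al. (2021) and Misiakiewicz and Saeed (2024), are

$$\mathsf Q=R\Big(\sigma^2+\sum_k(1-S_k)\alpha_k^2\Big),\qquad \mathsf E=\frac{\gamma\sigma^2+\sum_k(1-S_k)^2\alpha_k^2}{1-\gamma}. \tag{4}$$

The fluctuations are described by two functions of a single sample,

$$\bar r=y-\sum_kS_kg_k(x),\qquad w=\gamma\bar r-2\sum_kS_k(1-S_k)g_k(x). \tag{5}$$

Put $\rho=\mathbb E\bar r^2$, $\dot\rho=\mathbb E\bar rw$, $\ddot\rho=\mathbb Ew^2$, and

$$\dot\gamma=\frac1n\sum_kN_kS_k^2(\gamma-S_k),\qquad \ddot\gamma=\frac1n\sum_kN_kS_k^2(\gamma-S_k)^2 .$$

Define the symmetric $2\times2$ matrix $\Sigma$ by

$$\begin{aligned}
\Sigma_{11}&=R^2\Big[\operatorname{Var}(\bar r^2)+\frac{2\gamma\rho^2}{1-\gamma}\Big],\\
\Sigma_{12}&=\frac R{1-\gamma}\Big[\operatorname{Cov}(\bar r^2,\bar rw)+\frac{2\gamma\rho\dot\rho}{1-\gamma}+\frac{2\rho^2\dot\gamma}{(1-\gamma)^2}\Big],\\
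\Sigma_{22}&=\frac1{(1-\gamma)^2}\Big[\operatorname{Var}(\bar rw)+\frac{\gamma(\rho\ddot\rho+\dot\rho^2)}{1-\gamma}+\frac{4\rho\dot\rho\dot\gamma+2\rho^2\ddot\gamma}{(1-\gamma)^2}+\frac{4\rho^2\dot\gamma^2}{(1-\gamma)^3}\Big].
\end{aligned} \tag{6}$$

We write $Z\approx\mathcal N(0,\Sigma)$ if the bounded-Lipschitz distance between the two laws tends to zero. When $\Sigma$ converges, this is convergence in distribution.

**Theorem 1.** *Assume (A.1)–(A.3), and let $n,d$ exceed a constant depending on $A,K$. Below, $C$ depends only on $A,K$, and $C_\epsilon$ depends also on $\epsilon$.*

**1. Rate.** *If $\lambda\ge n^{-2}$, then*
$$\mathbb E(\mathcal Q-\mathsf Q)^2+\mathbb E(\mathcal E_{\rm test}-\mathsf E)^2\le \frac{C\,\mathbb Ey^4}{n}.$$

**2. Means.** *If $\lambda\ge n^{-2}$, then for every $\epsilon>0$,*
$$|\mathbb E\mathcal Q-\mathsf Q|\le \frac{C(\mathbb Ey^4)^{1/2}}{n},\qquad |\mathbb E\mathcal E_{\rm test}-\mathsf E|\le \frac{C_\epsilon(\mathbb Ey^4)^{1/2}}{n^{1-\epsilon}}.$$

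**3. Limit law.** *If (A.4) also holds, then for any $\lambda\ge0$ allowed by (A.2), $\Sigma$ stays bounded and*
$$\sqrt n\,\big(\mathcal Q-\mathsf Q,\ \mathcal E_{\rm test}-\mathsf E\big)\approx\mathcal N(0,\Sigma).$$

At a transition the covariance simplifies. Let $H_k$ be the orthonormal Hermite polynomials, and let $\xi\sim\mathcal N(0,1)$.

**Corollary 1.** *Assume (A.1)–(A.4), $n/N_K\to\delta>0$, $\mu_K\to\mu>0$ and $\lambda+\sum_{k>K}\mu_k\to\tilde\lambda$. Let $R_\star>0$ solve $1/R_\star=\tilde\lambda+\mu/(1+\delta\mu R_\star)$. Put $S=\delta\mu R_\star/(1+\delta\mu R_\star)$ and $\gamma_\star=S^2/\delta$.*

*(a) We have $R\to R_\star$, $\gamma\to\gamma_\star$, $\dot\gamma\to\gamma_\star(\gamma_\star-S)$ and $\ddot\gamma\to\gamma_\star(\gamma_\star-S)^2$. If $\liminf\rho>0$, the smallest eigenvalue of $\Sigma$ stays bounded away from zero.*

*(b) Let $y=\varphi_d(v^\top x)+e_0$, where $|v|=1$ and $e_0\sim\mathcal N(0,\sigma^2)$ is independent noise of fixed variance. Suppose $\varphi_d\to\varphi$ pointwise and $|\varphi_d|$ is bounded by a fixed polynomial. Put $\hat\varphi_k=\mathbb E\varphi(\xi)H_k(\xi)$. Then $\Sigma$ converges to (6) evaluated at the limits in (a) and at*
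$$\bar r=(1-S)\hat\varphi_KH_K(\xi)+\sum_{k>K}\hat\varphi_kH_k(\xi)+e_0,\qquad w=\gamma_\star\bar r-2S(1-S)\hat\varphi_KH_K(\xi).$$

The proof is in Appendix B. In the setting of (b) with fixed $\lambda$, the limits of $\lambda\mathsf Q$ and $\mathsf E$ are the formulas of Hu and Lu, whose parameter $\theta$ is $1/\gamma_\star$.

**Optimality of the rate.** We have $\rho=\sigma^2+\sum_k(1-S_k)^2\alpha_k^2$. At a transition, $\liminf\rho>0$ therefore holds whenever the noise or the energy of $g$ in degrees $\ge K$ does not vanish. In that case no deterministic sequence approximates $\mathcal Q$ or $\mathcal E_{\rm test}$ to within $o(n^{-1/2})$ in probability.

**The role of the centering.** We center at the finite-$d$ expressions (4) and not at their limits. Degree $K-1$ alone adds a term of order $1/d$ to $\gamma$, which is larger than $n^{-1/2}$ once $K\ge3$. Part 2 shows that (4) accounts for all such corrections to the mean, down to order $d^{-K+\epsilon}$.

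**Fluctuations near the peak.** For pure Gaussian noise, Corollary 1 gives

$$\Sigma_{22}\to\frac{2\sigma^4}{(1-\gamma_\star)^2}\sum_{m\ge0}\gamma_\star^m\big(\gamma_\star+m(\gamma_\star-S)\big)^2 .$$

As $\tilde\lambda\to0$, this expression tends to $2\sigma^4\delta^2/|1-\delta|^3$ for $\delta\ne1$. Near $\delta=1$ the limiting mean grows like $|1-\delta|^{-1}$, while the limiting standard deviation grows like $|1-\delta|^{-3/2}$.

### 2.4 Gaussian Equivalence Fails for the Fluctuations

The Gaussian surrogate replaces the nonconstant features $Y_{ki}(x)$ by independent standard normal variables. It is invariant under rotations within each degree. For a centered target, the law of its errors thus depends on $g$ only through the energies $\alpha_k^2$.

Let $q_k$ be the orthonormal polynomials of $v^\top x$, and put $m=K+1$. The targets $g_\pm=(q_m\pm q_{m+2})(v^\top x)$ have the same energies, hence the same surrogate law. In Corollary 1(b) both have $w=\gamma_\star\bar r$ and the same $\rho$, so

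$$\Sigma_{22}(g_+)-\Sigma_{22}(g_-)\to\frac{8\gamma_\star^2}{(1-\gamma_\star)^2}\,\mathbb E\big[H_m^3H_{m+2}+H_mH_{m+2}^3\big].$$

This is strictly positive. Indeed, products of Hermite polynomials have nonnegative Hermite coefficients, and $H_mH_{m+2}$ and $H_{m+2}^2$ both contain $H_2$. So for every $K$, the surrogate gives the wrong limit law for at least one of the two targets. Wen et al. (2025) found a different failure of Gaussian equivalence, for random features under quadratic scaling.

### 2.5 Limitations of the Current Work

The proof relies on rotation invariance and does not cover anisotropic inputs. By (A.2), either the ridge or the high-degree part of the kernel must have order one, which excludes the unregularized peak itself. On the plateaus $d^{K-1}\ll n\ll d^K$ the theorem applies, but $\Sigma_{22}\to0$, and we do not identify the smaller scale at which the test error fluctuates there. Our bounds are additive, so relative bounds such as those of Misiakiewicz and Saeed can be better when the prediction error vanishes. We have not removed the $\epsilon$ in part 2.

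## 3. Proof of Main Results

### 3.1 Notations

For a random variable, put $[X]_p=(\mathbb E|X|^p)^{1/p}$. We write $X=\mathcal O(\eta)$ if $[X]_p\le C_p\eta$ for every $p$, and we use $\lesssim$ for an inequality up to a constant. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to functions on the sphere, with the training data held fixed.

The samples $z,z',\tilde z$ are fresh, with inputs $x,x',\tilde x$, and $\mathbb E_z$ integrates over $z$ only. A function of the inputs is *invariant* if a common rotation of all of them leaves it unchanged.

We repeatedly use the moment form of the Efron–Stein inequality, which follows from Burkholder's inequality. If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th one, then

$$[Z-\mathbb EZ]_p^2\le C_p\sum_j[Z-Z_j]_p^2,\qquad p\ge2. \tag{7}$$

Until Section 3.4 we assume $\lambda\ge n^{-2}$. A *problem* is a kernel satisfying (A.2), possibly with $A$ enlarged by a constant factor, together with a label that is a function of $z$. Each problem has its own $g,R,S_k,\bar r$, and so on. We train on $m$ samples with $n-3\le m\le n$, always keeping the same $n$ in (3). With $G=(\lambda I+\mathbf K)^{-1}$ and $\mathbf k(x)=(\mathcal K(x,x_i))_{i\le m}$, put

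$$\hat h(x)=\mathbf k(x)^\top G\mathbf y,\qquad r(z)=y-\hat h(x),$$

$$c(x,x')=\mathcal K(x,x')-\mathbf k(x)^\top G\mathbf k(x'),\qquad a(x)=\frac1{\lambda+c(x,x)} .$$

Let $\mathcal C$ be the positive integral operator with kernel $c$. Block inversion gives the effect of adding a sample $z'$, which we mark by $+$:

$$\begin{aligned}
c^+(x,\tilde x)&=c(x,\tilde x)-a(x')c(x,x')c(x',\tilde x),\\
r^+(z)&=r(z)-a(x')c(x,x')r(z'),\\
(\mathbf y^\top G\mathbf y)^+&=\mathbf y^\top G\mathbf y+a(x')r(z')^2 .
\end{aligned} \tag{8}$$

The last diagonal entry of $G^+$ is $a(x')$, and the last entry of $(G\mathbf y)^+$ is $a(x')r(z')$.

Let $M=(m^{-1}\sum_iy_i^4)^{1/4}$. Appendix C provides an invariant variable $W=\mathcal O(1)$ such that, for $p\ge2$, every point $x$ and every $f\in L^2$,

$$\sqrt n\|c(x,\cdot)\|_p\le C_pW,\qquad n\|\mathcal Cf\|_p\le C_pW\|f\|_2,\qquad \|\hat h\|_p+\frac{\|\hat h\|_{\mathcal H}}{\sqrt n}\le C_pWM. \tag{9}$$

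It also shows that

$$a(x)=\mathcal O(1),\qquad [r(z)]_4\lesssim[y]_4 . \tag{10}$$

### 3.2 Proof for the Training Error

The two propositions of this subsection do not assume (A.3). This matters because we will apply them to kernels that violate it.

#### 3.2.1 The Mean

Let $\phi(u)=\lambda u+\sum_k\mu_ku/(1+ut_k)$ and $\bar t=\sup_{k>K}t_k$. Then $\bar t\lesssim1/d$ and $A^{-1}(1+u\bar t)^{-2}\le\phi'(u)\le A$. For large $d$, equation (3) therefore has a unique solution, and

$$1/A\le R\le2A,\qquad 1-\gamma=R\phi'(R)\gtrsim1 . \tag{11}$$

Put $\eta_k=n^{-1}+(nN_k)^{-1/2}$. For $k\ge K$ we have $\eta_k\lesssim1/n$. For $k<K$, the bound $1+t_k\ge\sqrt{t_k}$ gives $(nN_k)^{-1/2}/(1+t_k)\le1/(n\sqrt{\mu_k})$. Hence

$$\sum_k\frac{\mu_k\eta_k}{1+t_k}\lesssim\frac1n,\qquad\text{and under (A.3),}\quad \sup_k\frac{\eta_k}{1+t_k}\lesssim\frac1n . \tag{12}$$

**Proposition 1.** *Every problem satisfies*

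$$|\mathbb E\mathcal Q-\mathsf Q|\lesssim\frac{\sigma^2}n+\sum_k\frac{\alpha_k^2\eta_k}{1+t_k}. \tag{13}$$

*With $n-1$ training samples,*

$$\begin{gathered}
a(x)=R+\mathcal O(n^{-1/2}),\qquad \mathbb E[r(z)\mid z]=\bar r(z)+\mathcal O\big([y]_4\,n^{-1/2}\big),\\
R\,\mathbb E[c(x,x')\mid x,x']=\frac1n\sum_kN_kS_kP_k(x,x')+\mathcal O(n^{-1}).
\end{gathered} \tag{14}$$

*The estimate for $a$ also holds with $n-2$ samples.*

*Proof.* Unless stated otherwise, we train on $n-1$ samples. By (8)–(10),

$$a^+(x)-a(x)=a^+(x)a(x)a(x')c(x,x')^2=\mathcal O(n^{-1}).$$

By rotation invariance, this difference and $a(x)$ itself have the same law for every fixed $x$. So (7) gives $a(x)=\bar a+\mathcal O(n^{-1/2})$, where $\bar a=\mathbb Ea(x)$ does not depend on $x$ and $1/A\le\bar a\lesssim1$. The same estimate holds with one sample fewer.

The maps $g\mapsto\mathbb E\hat h$ (with $m$ samples) and $g\mapsto\mathbb E[a\cdot(g-\hat h)]$ are bounded and linear on $L^2$, have continuous values, and commute with rotations. By Appendix A, they act on degree $k$ as scalars, which we call $\nu_k^{(m)}$ and $\beta_k$. Fix a point $x_0$. Taking the noiseless label $y=P_k(x_0,x)$ gives

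$$\nu_k^{(m)}=\mathbb E\hat h(x_0),\qquad \beta_k=\mathbb E\big[a(x_0)(1-\hat h(x_0))\big].$$

Lemma 1, applied to the kernel $P_k$, shows that this label has $[y]_4\lesssim N_k^{-1/2}+n^{-1}$. By (8)–(10), adding one sample changes $\hat h(x_0)$ in $[\,\cdot\,]_2$ by at most

$$[a(x')c(x_0,x')]_4\,[r(z')]_4\lesssim\eta_k .$$

Thus $|\nu_k^{(n)}-\nu_k^{(n-1)}|\lesssim\eta_k$, and (7) gives $\operatorname{Var}\hat h(x_0)\lesssim n\eta_k^2$. The covariance of $a(x_0)$ and $\hat h(x_0)$ is then $O(\eta_k)$, so

$$\beta_k=\bar a\,(1-\nu_k^{(n)})+O(\eta_k).$$

With $n$ samples, $\hat h=\sum_j(G\mathbf y)_j\mathcal K(\cdot,x_j)$. Exchangeability and the identity $(G\mathbf y)_n=a(x_n)r(z_n)$ give $\nu_k^{(n)}=t_k\beta_k$. Solving for $\beta_k$,

$$\beta_k=\frac{\bar a}{1+\bar at_k}+O\Big(\frac{\eta_k}{1+t_k}\Big). \tag{15}$$

Let $\mathbf P_k=(P_k(x_i,x_j))_{i,j\le n}$. Applying the identity for $(G\mathbf y)_n$ to the labels $Y_{ki}$ gives $\mathbb E(G\mathbf P_k)_{nn}=\beta_k$. The $(n,n)$ entry of $G(\lambda I+\mathbf K)=I$ therefore yields

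$$\lambda\bar a+\sum_k\mu_k\beta_k=1 .$$

By (12) and (15), $\phi(\bar a)=1+O(1/n)$, and so $\bar a=R+O(1/n)$. We may thus replace $\bar a$ by $R$ in (15), whose main term becomes $R(1-S_k)$. This also proves the first estimate in (14). Moreover,

$$\mathbb E\mathcal Q=\mathbb E[y\,a(x)r(z)]=\bar a\sigma^2+\sum_k\beta_k\alpha_k^2,$$

which gives (13).

Next, $\nu_k^{(n-1)}=S_k+O(n^{-1/2})$ uniformly in $k$. Hence $\mathbb E\hat h-\sum_kS_kg_k$ has $L^2$ norm $\lesssim[y]_4n^{-1/2}$. Its $\mathcal H$-norm is $\lesssim[y]_4\sqrt n$ by (9) and (26). Lemma 1 now gives the second estimate in (14).

Finally, $c(x,\cdot)$ is the residual for the noiseless label $\mathcal K(x,\cdot)$. Therefore

$$\mathbb E[a(x')c(x,x')\mid x,x']=\sum_k\beta_k\mu_kP_k(x,x').$$

Replacing $a(x')$ by $R$ costs $\mathcal O(1/n)$. The third estimate follows from (12), (15) and $\mu_kR(1-S_k)=N_kS_k/n$. ∎

#### 3.2.2 The Fluctuations

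Consider two problems, indexed by $1$ and $2$, and put

$$\rho_{ij}=\mathbb E\,\bar r_i\bar r_j,\qquad \gamma_{ij}=\frac1n\sum_kN_kS_{k,i}S_{k,j}.$$

By (11) and Cauchy–Schwarz, $1-\gamma_{ij}\gtrsim1$.

**Proposition 2.** *Suppose that both labels are $\mathcal O(1)$ and both problems use the same $n$ samples. Then $\sqrt n(\mathcal Q_i-\mathbb E\mathcal Q_i)_{i=1,2}\approx\mathcal N(0,\Gamma)$, where*

$$\Gamma_{ij}=R_iR_j\Big[\operatorname{Cov}(\bar r_i^2,\bar r_j^2)+\frac{2\rho_{ij}^2\gamma_{ij}}{1-\gamma_{ij}}\Big]. \tag{16}$$

*Proof.* Put $\varepsilon=d^{-1/2}+n^{-1/2}$. By (9), the residuals are $\mathcal O(1)$. We compute $\Gamma_{12}$. The diagonal entries are the case of two equal problems.

*Step 1: partially shared training sets.* For $0\le j\le n-1$, let $\mathbb E^{(j)}$ denote expectation when each problem is trained on $n-1$ samples, of which $j$ are common and the rest are independent. Define

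$$\omega_j=nR_1R_2\,\mathbb E^{(j)}[c_1(x,\tilde x)c_2(x,\tilde x)],\qquad \pi_j=\mathbb E^{(j)}[r_1(z)r_2(z)],\qquad \chi_j=\mathbb E^{(j)}[r_1(z)^2r_2(z)^2].$$

All three are bounded.

Let $U$ be one of $\sqrt n\,c(x,\tilde x)$, $r(z)$ and $r(z)^2$. Start from training sets of size $n-2$ with $j$ common samples, and let $\Delta_i$ be the change in $U_i$ when $z'$ is added. Adding the same sample to both sets produces $\mathbb E^{(j+1)}$, while adding independent samples produces $\mathbb E^{(j)}$. Hence

$$\mathbb E^{(j+1)}[U_1U_2]-\mathbb E^{(j)}[U_1U_2]=\mathbb E\operatorname{Cov}_{z'}(\Delta_1,\Delta_2). \tag{17}$$

The same identity holds conditionally on $z$.

By (8) and (14), up to an error $\mathcal O(1/n)$, the three choices of $U$ give respectively

$$\Delta=-\sqrt nR\,c(x,x')c(x',\tilde x),\qquad \Delta=-R\,c(x,x')r(z'),\qquad \Delta=-2R\,r(z)c(x,x')r(z').$$

Each is $\mathcal O(n^{-1/2})$. Their $z'$-averages are $\mathcal O(1/n)$ by (9), because

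$$\mathbb E_{z'}[c(x,x')c(x',\tilde x)]=(\mathcal Cc(x,\cdot))(\tilde x),\qquad \mathbb E_{z'}[c(x,x')r(z')]=(\mathcal C(g-\hat h))(x).$$

Put

$$b(x)=n\langle c_1(x,\cdot),c_2(x,\cdot)\rangle,\qquad J(x)=n\,\mathbb E_{z'}[c_1(x,x')c_2(x,x')r_1(z')r_2(z')].$$

Up to $O(n^{-3/2})$, the right side of (17) equals $R_1R_2/n$ times, respectively,

$$\mathbb E\,b(x)^2,\qquad \mathbb EJ(x),\qquad 4\,\mathbb E[r_1(z)r_2(z)J(x)].$$

By Lemma 5, $b(x)$ is within $O(\varepsilon)$ of $\mathbb Eb(x)$ in $[\,\cdot\,]_2$, and $J(x)$ is within $O(\varepsilon)$ of $\mathbb Eb(x)\,\mathbb E[r_1r_2]$. Passing from $n-2$ to $n-1$ samples changes these means by $O(n^{-1/2})$. We obtain

$$\omega_{j+1}-\omega_j=\frac{\omega_j^2+O(\varepsilon)}n,\qquad \pi_{j+1}-\pi_j=\frac{\omega_j\pi_j+O(\varepsilon)}n,\qquad \chi_{j+1}-\chi_j=\frac{4\omega_j\pi_j^2+O(\varepsilon)}n . \tag{18}$$

*Step 2: initial values.* At $j=0$ the training sets are independent. Since $\mathbb EP_kP_l=\mathbf 1_{k=l}/N_k$, (14) gives $\omega_0=\gamma_{12}+O(\varepsilon)$ and $\pi_0=\rho_{12}+O(\varepsilon)$.

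To find $\chi_0$, apply the conditional form of (17) with $U=r(z)$ to two copies of one problem, and sum over $j$. The left side telescopes to $\operatorname{Var}(r(z)\mid z)$. Each term on the right is $R^2n^{-1}\mathbb E[J(x)\mid x]+\mathcal O(n^{-3/2})$. By Lemma 5, the sum is constant up to $O(\varepsilon)$ in $[\,\cdot\,]_2$. Together with (14), this shows that $\mathbb E[r(z)^2\mid z]-\bar r(z)^2$ is constant to the same accuracy. Thus

$$\chi_0-\mathbb Er_1^2\,\mathbb Er_2^2=\operatorname{Cov}(\bar r_1^2,\bar r_2^2)+O(\varepsilon).$$

The recursions (18) are a perturbed Euler scheme for the system $\omega'=\omega^2$, $\pi'=\omega\pi$, $\chi'=2(\pi^2)'$ on $[0,1]$. Its solution has $\omega(\tau)=\gamma_{12}/(1-\gamma_{12}\tau)$ and $\pi(\tau)=\rho_{12}/(1-\gamma_{12}\tau)$, which are bounded. The discrete Gronwall inequality gives

$$\chi_j-\mathbb Er_1^2\,\mathbb Er_2^2=\operatorname{Cov}(\bar r_1^2,\bar r_2^2)+2\rho_{12}^2\big[(1-\gamma_{12}j/n)^{-2}-1\big]+O(\varepsilon). \tag{19}$$

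*Step 3: the martingale.* Let $\mathbb E_l$ denote conditional expectation given $z_1,\dots,z_l$, and let the superscript $-l$ indicate training without sample $l$. By (8),

$$\sqrt n(\mathcal Q_i-\mathbb E\mathcal Q_i)=\frac1{\sqrt n}\sum_{l=1}^n(\mathbb E_l-\mathbb E_{l-1})\big[a_i^{-l}(x_l)\,r_i^{-l}(z_l)^2\big].$$

Replace $a_i^{-l}(x_l)$ by $R_i$. By (14) and orthogonality of the summands, this costs $O(n^{-1/2})$ in $[\,\cdot\,]_2$. The resulting martingale differences $D_{l,i}$ are $\mathcal O(1)$, and

$$\frac{\mathbb E_{l-1}[D_{l,1}D_{l,2}]}{R_1R_2}=\mathbb E_{l-1}\Big[\prod_{i=1}^2\mathbb E_l\,r_i^{-l}(z_l)^2\Big]-\prod_{i=1}^2\mathbb E_{l-1}\,r_i^{-l}(z_l)^2 .$$

The first term is the conditional expectation of $\mathbb E_z[r_1^2r_2^2]$ under $\mathbb E^{(l-1)}$, given the common samples. By Lemma 5(a), the right side is $\chi_{l-1}-\mathbb Er_1^2\,\mathbb Er_2^2+\mathcal O(n^{-1/2})$.

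Now average over $l$, using (19) and $\int_0^1(1-\gamma\tau)^{-2}d\tau=1/(1-\gamma)$. The conditional covariance of the martingale is $\Gamma+\mathcal O(\varepsilon)$. The bounded fourth moments give the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) thus applies to every linear combination, along every subsequence on which $\Gamma$ converges. Since $\Gamma$ is bounded, this proves the claim. ∎

### 3.3 Proof for the Test Error

For $0\le s\le1$, define

$$F(s)=\frac1n\min_{h\in\mathcal H}\Big\{\frac1\lambda\sum_i\big(y_i-h(x_i)\big)^2+\|h\|_{\mathcal H}^2+ns\|h-g\|_2^2\Big\}. \tag{20}$$

#### 3.3.1 Part I: Two Representations

Put $e=g-\hat h$. At $h=\hat h+f$, the first two terms of (20) equal $n\mathcal Q+\|f\|_{\mathcal H}^2+\lambda^{-1}\sum_if(x_i)^2$. The reproducing kernel of this quadratic form in $f$ is $c$ (see Appendix C). The minimizer therefore satisfies $f=ns\,\mathcal C(e-f)$, and

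$$F(s)=\mathcal Q+s\big\langle e,(I+ns\mathcal C)^{-1}e\big\rangle . \tag{21}$$

In particular, $F(0)=\mathcal Q$ and $F'(0)=\mathcal E_{\rm test}$.

Alternatively, complete the square in each degree of $\|h\|_{\mathcal H}^2+ns\|h-g\|_2^2$. This gives

$$F(s)=\mathcal Q_s+\sum_k\frac{s\alpha_k^2}{1+st_k}, \tag{22}$$

where $\mathcal Q_s$ belongs to the *tilted problem*. Its kernel coefficients are $\mu_k/(1+st_k)$, and its label is

$$y-\sum_k\frac{st_k}{1+st_k}g_k(x).$$

Since $\bar t\le1$, the tilted kernel satisfies (A.2) with $2A$. By (26), the function subtracted from $y$ is $\mathcal O(\|g\|_2)$.

Let $R_s$ solve (3) for the tilted problem, and put $u_s=R_s+s$. Substitution gives

$$\frac1{R_s}=\lambda+\sum_k\frac{\mu_k}{1+u_st_k},\qquad S_{k,s}=\frac{R_st_k}{1+u_st_k},\qquad \bar r_s=y-\sum_k\frac{u_st_k}{1+u_st_k}g_k . \tag{23}$$

Replacing $\mathcal Q_s$ by $\mathsf Q_s$ in (22) yields

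$$\mathsf F(s)=R_s\sigma^2+\sum_k\frac{u_s\alpha_k^2}{1+u_st_k}.$$

The first equation in (23) says that $u=u_s$ solves

$$s=u-\Big(\lambda+\sum_k\frac{\mu_k}{1+ut_k}\Big)^{-1}.$$

At $u_s$, the right side has derivative $1-\gamma_s\gtrsim1$. Its derivatives of each order are bounded, since $u_s\asymp1$ and $t/(1+ut)\le1/u$. By the inverse function theorem, $u_s$ has bounded derivatives of each order, and

$$u_0'=\frac1{1-\gamma},\qquad R_0'=\frac\gamma{1-\gamma}.$$

Hence $\mathsf F(0)=\mathsf Q$, $\mathsf F'(0)=\mathsf E$, and $|\mathsf F^{(j)}|\le C_j\mathbb Ey^2$.

#### 3.3.2 Part II: Mean and Variance

Let $B(s)=\mathbb EF(s)-\mathsf F(s)$. Apply (13) to the tilted problem, and then apply (12) to the original one, which satisfies (A.3):

$$|B(s)|\lesssim\frac{\sigma^2}n+\sum_k\frac{\alpha_k^2\eta_k}{(1+st_k)(1+st_k+t_k)}\lesssim\frac{\mathbb Ey^2}n .$$

By (21), $|F^{(j)}(s)|\le j!\,(n\|\mathcal C\|)^{j-1}\|e\|_2^2$ for $j\ge1$. So (9) gives $|B^{(j)}|\le C_j[y]_4^2$.

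Fix an integer $L$. Approximate $B'(0)$ by the derivative of the polynomial interpolating $B$ at $0,\tau,\dots,L\tau$, where $L\tau\le1$. This gives

$$|B'(0)|\le C_L[y]_4^2\Big(\frac1{n\tau}+\tau^L\Big).$$

Taking $\tau=n^{-1/(L+1)}/L$ with $L$ large proves part 2 of Theorem 1.

Lemma 4 shows that

$$\operatorname{Var}F^{(j)}(s)\lesssim\frac{\mathbb Ey^4}n,\qquad j=0,1,2,\quad 0\le s\le1 . \tag{24}$$

Together with part 2, the cases $j=0,1$ at $s=0$ prove part 1.

#### 3.3.3 Part III: The Limit Law for Bounded Labels

Suppose $|y|\le T$ for a fixed $T$, so that the tilted labels are $\mathcal O(1)$. Put $Z(s)=\sqrt n(F(s)-\mathbb EF(s))$. Taylor's formula and (24) give

$$\Big[Z'(0)-\frac{Z(s)-Z(0)}s\Big]_2\lesssim s .$$

For fixed $s$, (22) and Proposition 2 show that $(Z(0),Z(s))$ is asymptotically Gaussian. Write $\Gamma(s_1,s_2)$ for (16) evaluated at two tilted problems.

The function $\Gamma$ has bounded derivatives of each order on $[0,1]^2$. Indeed, the $u$-derivatives of $ut/(1+ut)$ are $\lesssim\min(1,t)$, so (26) bounds the derivatives of $\bar r_s$ in $L^4$. Also

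$$\gamma_{12}=R_{s_1}R_{s_2}\sum_k\frac{\mu_kt_k}{(1+u_{s_1}t_k)(1+u_{s_2}t_k)}$$

has bounded derivatives and stays away from $1$.

Let $d\to\infty$ and then $s\to0$. We find that $(Z(0),Z'(0))$ is asymptotically Gaussian, with covariance entries $\Gamma$, $\partial_1\Gamma$ and $\partial_1\partial_2\Gamma$ at $(0,0)$.

To evaluate them, put $\mathsf D_i=R(1-\gamma)\partial_{s_i}$. At zero, (23) gives

$$\mathsf DR_s=\gamma R,\qquad \mathsf DS_{k,s}=S_k(\gamma-S_k),\qquad \mathsf D\bar r_s=-\sum_kS_k(1-S_k)g_k .$$

It follows that $\mathsf D(R_s\bar r_s^2)=R\bar rw$, $\ \mathsf D_1\gamma_{12}=\dot\gamma$ and $\mathsf D_1\mathsf D_2\gamma_{12}=\ddot\gamma$. For $\Pi=R_{s_1}R_{s_2}\rho_{12}^2$, we get

$$\Pi=R^2\rho^2,\qquad \mathsf D_1\Pi=R^2\rho\dot\rho,\qquad \mathsf D_1\mathsf D_2\Pi=\tfrac12R^2(\rho\ddot\rho+\dot\rho^2).$$

The product rule applied to (16) now gives (6). By part 2, the means may be replaced by $\mathsf Q$ and $\mathsf E$. This proves part 3 for bounded labels and $\lambda\ge n^{-2}$.

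### 3.4 Finishing the Proof

*Unbounded labels.* The vector $X(y)=\sqrt n(\mathcal Q-\mathsf Q,\mathcal E_{\rm test}-\mathsf E)$ is a quadratic form in the label. Part 1 gives $[X(y)]_2\lesssim[y]_4^2$ for every label. Put $y_T=y\mathbf 1_{|y|\le T}$. By polarization and homogeneity,

$$[X(y)-X(y_T)]_2\lesssim[y-y_T]_4\,[y+y_T]_4 .$$

By (A.4), this tends to zero as $T\to\infty$, uniformly in $d$.

By (26), the linear map $y\mapsto(\bar r,w)$ is bounded on $L^4$. So $\Sigma(y)$ is bounded, and $\Sigma(y_T)\to\Sigma(y)$ uniformly in $d$. The limit law therefore passes from $y_T$ to $y$.

*Small ridge.* Let $0\le\lambda<\lambda^*=n^{-2}$, and mark the quantities at $\lambda^*$ by a star. By Lemma 2, $W\le C$ for both ridges with probability tending to one. On that event, $G-G^*=(\lambda^*-\lambda)G^*G$ has norm $O(n^{-2})$.

Moreover, $\hat h-\hat h^*$ is the fit at ridge $\lambda^*$ to the vector $(\lambda^*-\lambda)G\mathbf y$. By Lemma 3(a), its $L^2$ norm is $O(n^{-2}M)$. So $\mathcal Q$ and $\mathcal E_{\rm test}$ change by $O_{\mathbb P}(n^{-2})$.

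The lower bound on $\phi'$ gives $|R-R^*|\lesssim n^{-2}$. The quantities (4)–(6) depend on $\lambda$ only through $R$. They are Lipschitz in $R$ by (11), (26) and $\partial_RS_k=S_k(1-S_k)/R$. Part 3 at $\lambda$ thus follows from part 3 at $\lambda^*$. This completes the proof of Theorem 1. ∎

## References

- Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 2004.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci.* 89, 1992.
- B. Bordelon, A. Canatar and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- A. Canatar, B. Bordelon and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Commun.* 12, 2021.
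- S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
- R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2012.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- N. El Karoui. Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.* 19, 2009.
- Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
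- H. Hu and Y. M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798, 2022.
- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
- W. Li, Z. Li and Q. Wang. On eigenvector statistics of large-dimensional sample covariance matrices with applications. arXiv:2610.12928, 2026.
- Z. Li, C. Xie and Q. Wang. Provable more data hurt in high dimensional least squares estimator. arXiv:2008.06296, 2020.
- R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
- S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.* 59, 2022.
- T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
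- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- P. Pandit, Z. Wang and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062, 2024.
- L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- P. Sollich. Learning curves for Gaussian processes. *NeurIPS* 11, 1999.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325, 2025.
- L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.

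## Appendix A. Spherical Harmonics

We use the following standard facts for $d\ge3$ (see Dai and Xu, 2013).

- $N_k$ is nondecreasing in $k$, and $N_k\asymp d^k$ for fixed $k$.
- $P_k(x,x')$ is a polynomial of degree $k$ in $x^\top x'/d$, and $|P_k|\le1=P_k(x,x)$.
- A bounded operator on $L^2$ that commutes with rotations acts as a scalar on each degree.
- A function on the sphere of radius $\sqrt d$ with Lipschitz constant $L$ has variance at most $2L^2$ (Poincaré inequality).

By Beckner (1992), a polynomial $h$ of degree at most $L$ satisfies $\|h\|_p\le(p-1)^{L/2}\|h\|_2$ for $p\ge2$. Finally, $\|h\|_{\mathcal H}^2=\sum_kN_k\|h_k\|_2^2/\mu_k$, where $h_k=0$ whenever $\mu_k=0$.

**Lemma 1.** *Assume (A.1) and $\sum_k\mu_k\le A$. For $p\ge2$ and $h\in\mathcal H$,*

$$\|h\|_p\le C_p\big(\|h\|_2+d^{-K}\|h\|_{\mathcal H}\big). \tag{25}$$

*If $|v_k|\le\min(1,t_k)$ for all $k$, then $h=\sum_kv_kg_k$ satisfies*

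$$\|h\|_{\mathcal H}\le\sqrt n\|g\|_2,\qquad \|h\|_p\le C_p\|g\|_2 . \tag{26}$$

*Proof.* Split $h$ at degree $L=\lceil pK\rceil$. Beckner's inequality handles the lower part. The upper part satisfies

$$\|h_{>L}\|_\infty^2\le A\|h\|_{\mathcal H}^2,\qquad \|h_{>L}\|_2^2\le A\|h\|_{\mathcal H}^2/N_{L+1}.$$

Hence $\|h_{>L}\|_p\le\sqrt A\,N_{L+1}^{-1/p}\|h\|_{\mathcal H}$, which proves (25). For (26), note that $\|h\|_{\mathcal H}^2=n\sum_kv_k^2\alpha_k^2/t_k\le n\|g\|_2^2$, and apply (25). ∎

## Appendix B. Proof of Corollary 1

(a) We have $t_k\to\infty$ for $k<K$, $t_K\to\delta\mu$ and $\bar t\to0$. So $\phi(u)\to\tilde\lambda u+\mu u/(1+\delta\mu u)$ for $u>0$, which gives $R\to R_\star$ and $S_K\to S$.

The degrees below $K$ contribute at most $\sum_{k<K}N_k/n\lesssim1/d$ to each of $\gamma,\dot\gamma,\ddot\gamma$. The degrees above $K$ contribute at most $R^2\sum_{k>K}\mu_kt_k\lesssim1/d$. This proves the stated limits.

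Pass to a subsequence on which all moments in (6) converge. Summing geometric series shows that the matrix of the square brackets in (6) tends to

$$\operatorname{Cov}\begin{pmatrix}\bar r^2\\ \bar rw\end{pmatrix}+\frac{\gamma_\star(\rho\ddot\rho-\dot\rho^2)}{1-\gamma_\star}\begin{pmatrix}0&0\\0&1\end{pmatrix}+2\sum_{m\ge1}\gamma_\star^m\,\mathbf v_m\mathbf v_m^\top,\qquad \mathbf v_m=\begin{pmatrix}\rho\\ \dot\rho+m\rho(\gamma_\star-S)\end{pmatrix}.$$

Every term is positive semidefinite. Since $S-\gamma_\star=S\tilde\lambda R_\star>0$ and $\rho>0$, the vectors $\mathbf v_1$ and $\mathbf v_2$ are linearly independent. Every subsequential limit of $\Sigma$ is therefore positive definite.

(b) The terms with $k>K$ in the two sums of (5) have total $L^2$ norm $O(1/d)$ and $\mathcal H$-norm $O(\sqrt n)$. By (25), they vanish in $L^4$.

For $k\le K$, we have $g_k=\mathbb E[\varphi_dq_k]\,q_k(v^\top x)$, and $q_k\to H_k$ coefficientwise. The density of $v^\top x$ converges pointwise to the Gaussian density, and it is at most $Ce^{-u^2/4}$ for $d\ge6$. Dominated convergence gives the limits of all joint moments of $(\bar r,w)$ up to order four. ∎

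## Appendix C. Spectral Bounds

For $m$ inputs with $n/2\le m\le2n$, let $W\ge1$ be the smallest number such that

$$\|G\|\le W\qquad\text{and}\qquad n\|h\|_2^2\le W\Big(\|h\|_{\mathcal H}^2+\sum_ih(x_i)^2\Big)\quad\text{for all }h\in\mathcal H . \tag{27}$$

This variable is invariant.

**Lemma 2.** *Under (A.1) and (A.2), there is a constant $C$ such that $\mathbb P(W>C)\le C_Dn^{-D}$ for every $D$. If $\lambda\ge n^{-2}$, then $W=\mathcal O(1)$.*

*Proof.* The second claim follows from the first, because in that case $W\le n^2+An$ always. We treat the two inequalities in (27) in turn.

*The resolvent.* We use decoupling, as in Vershynin (2012) and Mei et al. (2022). Let $\mathcal K_>$ be the part of the kernel of degree above $K$, and let $\mathbf D$ be its kernel matrix with the diagonal set to zero. By (A.2), $\lambda I+\mathbf K\succeq A^{-1}I+\mathbf D$. By (25), the entries of $\mathbf D$ are $\mathcal O(d^{-(K+1)/2})$.

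For a uniformly random subset $I\subseteq\{1,\dots,m\}$, the matrix $\mathbf D$ is four times the average of its block $\mathbf D_{I,I^c}$, padded with zeros. Fix $I$ and condition on $(x_i)_{i\in I}$. The columns $\mathbf d_j$, $j\notin I$, of the block are then independent, and

$$\mathbb E\,\mathbf d_j\mathbf d_j^\top\preceq\frac A{N_{K+1}}\big(\mathcal K_>(x_i,x_{i'})\big)_{i,i'\in I}.$$

We apply Theorem A.1 of Chen, Gittens and Tropp (2012). It states that independent positive semidefinite $m\times m$ matrices $X_j$ satisfy, for $q\ge1$ and $m\ge3$,

$$\Big[\big\|\textstyle\sum_jX_j\big\|\Big]_q\le2\big\|\textstyle\sum_j\mathbb EX_j\big\|+C(q+\log m)\big[\max_j\|X_j\|\big]_q .$$

Unconditionally, $|\mathbf d_j|^2=\mathcal O(1/d)$. So $[\max_j|\mathbf d_j|^2]_q\le C_qd^{-1/2}$ for $q\ge2K$. The number $\vartheta=[\|\mathbf D\|]_{2q}$ therefore satisfies

$$\vartheta^2\le C_q\Big(\frac{A+\vartheta}d+\frac{\log d}{\sqrt d}\Big),$$

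and hence $\vartheta\le C_qd^{-1/5}$. By Markov's inequality with $q$ large, $\|G\|\le2A$ with the required probability.

*Coercivity.* We use the small-ball method of Koltchinskii and Mendelson (2015). For $\kappa\le1$, let

$$\mathcal F=\{h:\ \|h\|_2=1,\ \|h\|_{\mathcal H}^2\le\kappa n\},\qquad \ell(u)=\min(u^2,1).$$

By (25), $\|h\|_4\le C$ on $\mathcal F$. The Paley–Zygmund inequality gives $\mathbb E\ell(h(x))\ge c_0>0$, with $c_0$ independent of $\kappa$. Since $\ell$ is $2$-Lipschitz, symmetrization and contraction give

$$\mathbb E\sup_{h\in\mathcal F}\Big(\mathbb E\ell(h(x))-\frac1m\sum_i\ell(h(x_i))\Big)\le4\sqrt{\kappa nA/m}.$$

Choose $\kappa$ so that this is at most $c_0/4$. By the bounded differences inequality, with probability at least $1-e^{-cn}$ we have $\sum_ih(x_i)^2\ge c_0m/2$ on all of $\mathcal F$. A function of unit $L^2$ norm outside $\mathcal F$ has $\|h\|_{\mathcal H}^2>\kappa n$. In both cases the second inequality in (27) holds with a constant. ∎

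Now let $\lambda\ge n^{-2}$, and define $\Phi:\mathcal H\to\mathbb R^m$ by $\Phi h=(h(x_i))_i$. The operator

$$\mathcal B=I-\Phi^*G\Phi=(I+\lambda^{-1}\Phi^*\Phi)^{-1}$$

is a self-adjoint contraction of $\mathcal H$, and $c(x,\cdot)=\mathcal B\mathcal K(x,\cdot)$. So $c$ is the reproducing kernel for the squared norm $\|h\|_{\mathcal H}^2+\lambda^{-1}\sum_ih(x_i)^2$.

**Lemma 3.** *(a) For $p\ge2$, $h\in\mathcal H$ and $\mathbf v\in\mathbb R^m$,*

$$n\|\mathcal Bh\|_p^2\le C_pW\langle h,\mathcal Bh\rangle_{\mathcal H},\qquad \sqrt n\|\mathbf k^\top G\mathbf v\|_p+\|\mathbf k^\top G\mathbf v\|_{\mathcal H}\le C_pW|\mathbf v| . \tag{28}$$

*(b) Let $f$ be determined by the training set, with $\|f\|_8\lesssim W^j(M+[y]_4)$ for a fixed $j$. Let $V=\mathcal O(1)$ be an invariant function of the training inputs and $x'$. Then*

$$\big[V\,(|y'|+|f(x')|)\big]_4\lesssim[y]_4 . \tag{29}$$

*(c) The bounds (9) and (10) hold.*

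*Proof.* (a) We have

$$\|\mathcal Bh\|_{\mathcal H}^2+\lambda^{-1}\sum_i(\mathcal Bh)(x_i)^2=\langle h,\mathcal Bh\rangle_{\mathcal H},$$

and $\lambda\le A$. The function $\mathbf k^\top G\mathbf v$ has squared $\mathcal H$-norm at most $W|\mathbf v|^2$, and its vector of values at the training points has length at most $|\mathbf v|$. Both claims now follow from (27) and (25).

(b) An invariant function of the inputs is independent of any single sample, since its conditional law given that sample is unchanged by rotations. Hence $[Vy']_4=[V]_4[y]_4$. For the same reason, $\mathbb E[V_1M^4]=\mathbb EV_1\,\mathbb Ey^4$ for every invariant $V_1\ge0$.

By Cauchy–Schwarz in $x'$,

$$\mathbb E_{z'}[V^4f(x')^4]\lesssim V_1\big(M^4+\mathbb Ey^4\big),\qquad V_1=(\mathbb E_{z'}V^8)^{1/2}W^{4j}.$$

This $V_1$ is invariant and has bounded mean, which proves (29).

(c) Apply (28) with $h=\mathcal K(x,\cdot)$, with $h=\mathbb E_x[\mathcal K(x,\cdot)f(x)]$, and with $\mathbf v=\mathbf y$. In the second case, $\mathcal Bh=\mathcal Cf$ and $\langle h,\mathcal Bh\rangle_{\mathcal H}=\langle f,\mathcal Cf\rangle\le\|f\|_2\|\mathcal Cf\|_p$. This proves (9).

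The variable $a(x)$ is a diagonal entry of the resolvent for $m+1$ inputs, so it is $\mathcal O(1)$ by Lemma 2. The bound on $r$ is (b) with $f=\hat h$ and $V=1$. ∎

## Appendix D. An Auxiliary Result for the Test Error

**Lemma 4.** *The variance bound (24) holds.*

*Proof.* Omit one sample $z'$ from the sum in (20), and call the result $F_-(s)$. Let $\hat h,e,c,\mathcal C$ refer to the remaining $n-1$ samples. By (22), and by (8) for the tilted problem,

$$n\big(F(s)-F_-(s)\big)=a_s(x')\big(y'-h_s(x')\big)^2,\qquad h_s=\hat h+ns\,\mathcal C(I+ns\mathcal C)^{-1}e .$$

Here $h_s$ is the minimizer for $F_-(s)$. The factor $a_s(x')=1/(\lambda+c_s(x',x'))$ is $\mathcal O(1)$ by (10) for the tilted problem.

Tilting adds $ns\|h\|_2^2$ to the squared norm reproduced by $c$. Thus $(I+ns\mathcal C)c_s(x',\cdot)=c(x',\cdot)$, and

$$c_s(x',x')=c(x',x')-ns\big\langle c(x',\cdot),(I+ns\mathcal C)^{-1}c(x',\cdot)\big\rangle .$$

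By (9), the first two $s$-derivatives of this quantity are bounded by a constant times a power of $W$. So $\partial_s^ja_s(x')$ is invariant and $\mathcal O(1)$ for $j\le2$.

For $j\ge1$,

$$\partial_s^jh_s=(-1)^{j-1}j!\,(n\mathcal C)^j(I+ns\mathcal C)^{-j-1}e .$$

By (9), $h_s$ and its first two derivatives satisfy the hypothesis of Lemma 3(b). The Leibniz rule, Cauchy–Schwarz and (29) give

$$\big[F^{(j)}(s)-F_-^{(j)}(s)\big]_2\lesssim[y]_4^2/n,\qquad j\le2.$$

Now apply (7). ∎

## Appendix E. Concentration of a Quadratic Form

**Lemma 5.** *Let two problems with labels $\mathcal O(1)$ be trained on fixed subsets of one i.i.d. sample, each of size $n-2$ or $n-1$. Let $\psi=r_1^ir_2^j$ with $0\le i,j\le2$, and put*

$$b(x)=n\langle c_1(x,\cdot),c_2(x,\cdot)\rangle,\qquad J(x)=n\,\mathbb E_{z'}[c_1(x,x')c_2(x,x')\psi(z')].$$

*(a) $b(x)=\mathbb Eb(x)+\mathcal O(n^{-1/2})$ and $\mathbb E_z\psi(z)=\mathbb E\psi(z)+\mathcal O(n^{-1/2})$.*

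*(b) $\big[J(x)-\mathbb Eb(x)\,\mathbb E\psi(z)\big]_2\lesssim d^{-1/2}+n^{-1/2}$.*

*Proof.* (a) Delete a sample $z_l$ from each training set that contains it, and mark the resulting quantities by a minus sign. Put $f_i=c_i^-(x_l,\cdot)$ if set $i$ contained $z_l$, and $f_i=0$ otherwise.

By (8), the deletion from the first set changes $b(x)$ by $n\,a_1^-(x_l)f_1(x)(\mathcal C_2f_1)(x)$. This is $\mathcal O(1/n)$ by (9) and (10). The same bound holds for the subsequent deletion from the second set. By rotation invariance, these bounds hold for every fixed $x$, and the mean of $b(x)$ does not depend on $x$. The first claim follows from (7).

For the second claim, expand $\psi$ using $r_i=r_i^--a_i^-(x_l)r_i^-(z_l)f_i$. Terms with at least two factors $f_i$ are $\mathcal O(1/n)$. After applying $\mathbb E_z$, a term with exactly one such factor is an $\mathcal O(1)$ multiple of $(\mathcal C_i^-\zeta)(x_l)$. Here $\zeta(x)$ is the average, over $y$ given $x$, of a monomial in $r_1^-,r_2^-$.

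Since $\mathcal C_i^-\zeta$ is independent of $x_l$, (9) shows that this term is also $\mathcal O(1/n)$. Now apply (7).

(b) By (a),

$$\mathbb E_xJ(x)=\mathbb E_{z'}[b(x')\psi(z')]=\mathbb Eb(x)\,\mathbb E\psi(z)+\mathcal O(n^{-1/2}).$$

It remains to bound the variance of $J$ in $x$ with the training data fixed. We do this by viewing a quadratic form as a Lipschitz function, in the spirit of El Karoui (2009).

Write $J(x)=\Lambda(\mathcal K_1(x,\cdot),\mathcal K_2(x,\cdot))$, where

$$\Lambda(h_1,h_2)=n\,\mathbb E_{z'}\big[(\mathcal B_1h_1)(x')\,(\mathcal B_2h_2)(x')\,\psi(z')\big].$$

Let $V=W_1W_2(\mathbb E_z\psi^4)^{1/4}$, which is $\mathcal O(1)$. Hölder's inequality and (28) give

$$|\Lambda(h_1,h_2)|\lesssim\frac V{W_1}\sqrt n\,\|\mathcal B_1h_1\|_2\|h_2\|_{\mathcal H_2}\lesssim V\|h_1\|_{\mathcal H_1}\|h_2\|_{\mathcal H_2}, \tag{30}$$

and likewise with the indices exchanged.

For either problem, split the kernel as $\mathcal K_\le+\mathcal K_>$ at degree $K$. Since $\mathcal B$ is self-adjoint, $(\mathcal B\mathcal K_>(x,\cdot))(x')$ is the part of $c(x',\cdot)$ of degree above $K$, evaluated at $x$. Because $\|c(x',\cdot)\|_{\mathcal H}^2\le A$,

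$$n\,\mathbb E_x\|\mathcal B\mathcal K_>(x,\cdot)\|_2^2\le A\bar t\lesssim1/d .$$

By (30), $J$ is therefore within $O(Vd^{-1/2})$ in $L^2$ of

$$\tilde J(x)=\Lambda\big(\mathcal K_{1,\le}(x,\cdot),\mathcal K_{2,\le}(x,\cdot)\big).$$

Markov's inequality for polynomials bounded by one on $[-1,1]$ gives $1-P_k(x,\tilde x)\le k^2|x-\tilde x|^2/(2d)$. Hence

$$\|\mathcal K_\le(x,\cdot)-\mathcal K_\le(\tilde x,\cdot)\|_{\mathcal H}^2=2\sum_{k\le K}\mu_k\big(1-P_k(x,\tilde x)\big)\le\frac{AK^2}d|x-\tilde x|^2 .$$

By (30), $\tilde J$ has Lipschitz constant $O(Vd^{-1/2})$. The Poincaré inequality gives $\operatorname{Var}_xJ\lesssim V^2/d$. Taking the expectation over the training data proves (b). ∎
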